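# Parameter estimation under single-index contrast function: a corrected limit theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Xiong, Yu, and Shao (2017) estimate the index of a single-index contrast function from a kernel-weighted equation with bandwidth $h\to0$. Their main theorem asserts consistency when $nh\to\infty$, asymptotic normality at rate $(nh)^{1/2}$ when also $nh^5\to0$, and optimality of $h\asymp n^{-1/5}$. We show that the theorem is false as stated, however the solution is chosen, and give a short proof of a corrected version. Under smoothness and moment conditions, solutions in a suitable fixed compact set exist and are consistent when $nh^3\to\infty$. If also $nh^5\to0$, the ratios of the coefficients are asymptotically normal at rate $(nh)^{1/2}$, and the coefficients themselves at rate $(nh^3)^{1/2}$. Among bandwidths with $nh^3\to\infty$, the order $n^{-1/5}$ is optimal for the ratios when the leading bias and variance are non-zero. The proof rewrites the equation exactly as a local linear least squares system and differentiates neither the kernel nor the estimating function.

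**KEYWORDS** Estimating equation; kernel weighting; local linear regression; personalised medicine; semiparametric model

## 1. Introduction

Which of two treatments is better for a patient depends on the sign of the contrast function, the difference between the two mean outcomes given the patient's covariates $Z$. If the contrast is $g(\beta^\top Z)$ for an increasing $g$ with $g(0)=0$, the direction of $\beta$ determines the recommendation.

Two lines of work address the estimation of this direction. One fits $g$ together with $\beta$, by splines (Song et al., 2017) or by iterated weighted least squares (Liang & Yu, 2018). The other concentrates on the decision boundary and leaves $g$ unestimated. It includes smoothed maximum score estimation (Horowitz, 1992) and its version for treatment rules (Wu & Wang, 2019). Wu and Wang obtain a normal limit at rate $(nh)^{1/2}$ for their estimator, assuming $nh^4\to\infty$ and using empirical process results for classes indexed by the bandwidth.

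The estimator of Xiong, Yu, and Shao (2017), hereafter XYS, belongs to the second line. Their Theorem 3.1 states that a solution $\tilde b$ of a kernel-weighted equation converges to $g'(0)\beta$ if $h\to0$ and $nh\to\infty$. It also states that $(nh)^{1/2}\{\tilde b-g'(0)\beta\}$ has a normal limit if $nh^5\to0$, and that $h\asymp n^{-1/5}$ is optimal. We know of no other proof or correction of this theorem.

**The theorem cannot be proved at its printed strength, because it is false.** We prove a version of each of its three conclusions after three repairs:

- The solution is sought in a compact set, which need not be small.
- The condition $nh\to\infty$ is replaced by $nh^3\to\infty$.
- The rate $(nh)^{1/2}$ and the optimal bandwidth refer to ratios of coefficients.

We show that none of these repairs can simply be omitted. We also add explicit regularity conditions, which we do not claim to be minimal, and the optimality statement requires non-zero leading bias and variance.

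The proof rests on one exact identity, which replaces the Jacobian calculation and the Taylor expansion of the estimating function in XYS. It needs no derivative of the kernel and no third derivative of $g$. Its only empirical process tool is the textbook maximal inequality for half-spaces.

The individual devices are classical. Viewing an index estimator as weighted least squares with weights determined by the estimator goes back at least to Xia, Tong, Li, and Zhu (2002). Our scaling is that of local linear regression (Fan & Gijbels, 1996). We represent a kernel by step functions as in Nadaraya (1965), and use thin slabs and dyadic shells as in Kim and Pollard (1990). Identification by signs follows Manski (1985), and existence by a fixed point follows Aitchison and Silvey (1958).

Section 2 gives the model and notation. Section 3 derives the identity and states the corrected theorem and the counterexample. Proofs are in the Appendix. The dimension is fixed throughout, and we do not treat the penalised extension in XYS.

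## 2. Model and preliminaries

Let $Y$ be the outcome and $Z=(1,Z_1,\dots,Z_p)^\top$ the covariate vector, where $(Z_1,\dots,Z_p)$ has density $f$. The treatment $A\in\{0,1\}$ is independent of $Z$, with $P(A=1)=\pi\in(0,1)$. The model is

$$E(Y\mid A=1,Z)-E(Y\mid A=0,Z)=g(\beta^\top Z),\tag{1}$$

with $\beta=(\beta_0,\dots,\beta_p)^\top$. As in XYS, $g$ is increasing and twice differentiable, $g(0)=0$, $g'(0)>0$ and $\beta_p\neq0$. Put

$$\theta=g'(0)\beta,\qquad T=\theta^\top Z,\qquad m(t)=g\{t/g'(0)\},\qquad X=(1,Z_1,\dots,Z_{p-1})^\top .$$

We write $P_n$ for the average over $n$ independent copies of $(Y,Z,A)$ and $|\cdot|$ for the Euclidean norm, so that $|Z|\ge|X|\ge1$. The letter $C$ denotes a constant that may change from line to line. Three remarks set up the rest of the notation.

(1) Let $\pi_A=A\pi+(1-A)(1-\pi)$, and define $W=(2A-1)Y/\pi_A$, $w=1/(2\pi_A)$ and $\varepsilon=W-wT$. Then

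$$E(w\mid Z)=1,\qquad E(W\mid Z)=m(T),\qquad E(\varepsilon\mid Z)=T^2q(T),\tag{2}$$

where $q(t)=\{m(t)-t\}/t^2$ and $q(0)=g''(0)/\{2g'(0)^2\}$. The function $q$ is continuous and $|q|\le C(1+|m|)$. We also set

$$\sigma^2(z)=E(W^2\mid Z=z)=\frac{E(Y^2\mid A=1,Z=z)}{\pi}+\frac{E(Y^2\mid A=0,Z=z)}{1-\pi}.$$

(2) For $b\in\mathbb R^{p+1}$ with $b_p\ne0$, let $b_{-p}=(b_0,\dots,b_{p-1})^\top$ and

$$\rho=\frac{\theta_p}{b_p},\qquad \delta=\theta_p\Big(\frac{b_{-p}}{b_p}-\frac{\beta_{-p}}{\beta_p}\Big).$$

Thus $\delta$ measures the error in the ratios and $1-\rho$ the error in scale. We have

$$\rho b=\theta+(\delta^\top,0)^\top,\qquad \rho\,b^\top Z=T+\delta^\top X.\tag{3}$$

(3) Write $z=(x,z_p)$ and $dx=dz_1\cdots dz_{p-1}$. The integral of a function $\varphi$ over the hyperplane $b^\top z=0$ is

$$I_b(\varphi)=\frac1{|b_p|}\int(\varphi f)\big(x,-b_{-p}^\top x/b_p\big)\,dx .$$

When $p=1$, integration in $x$ means evaluation at $x=1$.

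We use the following maximal inequality. For every square integrable function $\xi$ of $(Y,Z,A)$,

$$E\sup_{c\in\mathbb R^{p+1}}\big|(P_n-E)\{\xi\,\mathbf 1(c^\top Z>0)\}\big|\le C_p\,(E\xi^2/n)^{1/2},\tag{4}$$

where $C_p$ depends only on $p$. This is Theorem 2.14.1 of van der Vaart and Wellner (1996), combined with their Theorem 2.6.7, for a VC class with envelope $|\xi|$. The supremum is measurable, since it may be restricted to rational $c$. After doubling $C_p$, (4) also holds with $\operatorname{sign}(c^\top Z)$ in place of the indicator, where $\operatorname{sign}(0)=0$.

## 3. Methodology and theory

Let $K$ be a symmetric probability density with support $[-1,1]$. Put $K_h(t)=K(t/h)/h$, $B_K=\int u^2K(u)\,du$ and $V_K=\int K^2(u)\,du$. The estimator of XYS solves

$$P_n\Big\{\frac{Y-(A-1/2)b^\top Z}{\pi_A}(1-2A)ZK_h(b^\top Z)\Big\}=P_n\{(w\,b^\top Z-W)ZK_h(b^\top Z)\}=0.\tag{5}$$

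By a *sequence of solutions* we mean random vectors $\tilde b$ that satisfy (5) with probability tending to 1.

We express (5) in coordinates attached to the candidate $b$. For $b_p\neq0$, let

$$U_b=\frac{b^\top Z}{h},\qquad V_b=\begin{pmatrix}X\\U_b\end{pmatrix},\qquad d=\begin{pmatrix}\delta\\h(1-\rho)\end{pmatrix}.$$

By (3), $b^\top Z-T=d^\top V_b$, so $w\,b^\top Z-W=w\,d^\top V_b-\varepsilon$. Since $V_b$ is an invertible linear transform of $Z$, Equation (5) is equivalent to

$$M_n(b)\,d=S_n(b),\tag{6}$$

where

$$M_n(b)=h^{-1}P_n\{wV_bV_b^\top K(U_b)\},\qquad S_n(b)=h^{-1}P_n\{\varepsilon V_bK(U_b)\}.$$

These are the normal equations of a local linear regression, with no remainder term. The scale error enters $d$ multiplied by $h$, which is why it converges more slowly than the ratios. A tilde on $\delta$, $\rho$ or $d$ denotes its value at $\tilde b$.

**Theorem 3.1:** *Assume the model of Section 2, $h\to0$, $nh^3\to\infty$, and the following conditions:*

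- *(C1) $K$ is continuous on $\mathbb R$ and has bounded variation.*
- *(C2) $f$ and $\sigma^2$ are continuous, and $\{1+E(|Y|^3\mid Z=z)\}f(z)\le C|z|^{-p-5}$.*
- *(C3) $\mathcal B\subset\mathbb R^{p+1}$ is a compact set with $\theta$ in its interior, and $b_p\ne0$ and $I_b(1)>0$ for all $b\in\mathcal B$.*

*Then (5) has a solution in $\mathcal B$ with probability tending to 1, and every sequence of solutions $\tilde b$ in $\mathcal B$ has the following properties.*

*(i) $\tilde b\to g'(0)\beta$ in probability.*

*(ii) If $nh^5\to0$, then, in distribution,*

$$(nh)^{1/2}\,\tilde\delta\to N_p(0,\Sigma),\qquad (nh^3)^{1/2}(\tilde b-\theta)\to N_{p+1}(0,\tau^2\theta\theta^\top),$$

*where $\Sigma=Q^{-1}DQ^{-1}$ and*

$$Q=I_\theta(xx^\top),\qquad D=V_KI_\theta(\sigma^2xx^\top),\qquad \tau^2=\frac{I_\theta(\sigma^2)\int u^2K^2(u)\,du}{\{B_KI_\theta(1)\}^2}.$$

*(iii) If $g''(0)\ne0$ and $\tau>0$, then $h\asymp n^{-1/5}$ is optimal for the ratios: $n^{2/5}\tilde\delta$ is never $o_p(1)$, and it is $O_p(1)$ if and only if $h\asymp n^{-1/5}$.*

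Condition (C1) allows the Epanechnikov and triangular kernels. Condition (C2) holds in the simulation designs of XYS, which have normal covariates and unbounded outcomes. If $f>0$ everywhere, one may take $\mathcal B=\{b:|b|\le R,\ |b_p|\ge1/R\}$ for any large $R$, so neither a pilot estimator nor the sign of $\beta_p$ is needed.

Some restriction on $b$ is unavoidable. The vector $(c,0,\dots,0)^\top$ solves (5) for every sample whenever $|c|>h$, because all kernel weights vanish. The next result shows that no choice of solution removes the need for the other two repairs.

**Theorem 3.2:** *Let $p=1$, $\pi=1/2$, $\beta=(1,1)^\top$, $g(t)=t$ and $Y=(A-1/2)(T+e)$. Here $T=1+Z_1$ and $e$ are standard normal, and $A$, $T$, $e$ are independent. Let $K$ be infinitely differentiable on $\mathbb R$.*

*(a) If $h=n^{-1/4}$, every consistent sequence of solutions satisfies $(nh)^{1/2}|\tilde b_j-\theta_j|\to\infty$ in probability, for $j=0,1$.*

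*(b) If $h=n^{-1/3}$, no sequence of solutions is consistent.*

Both cases satisfy all hypotheses of Theorem 3.1 of XYS, including $nh^5\to0$. The published argument fails at two points. It infers consistency from the estimating function being $o_p(1)$ at $\theta$, which is equally true at every non-zero multiple of $\theta$. It then inverts the limiting Jacobian $I_\theta(zz^\top)$, which is singular because $I_\theta(zz^\top)\theta=0$.

The simulations in XYS report the ratios $\tilde b_j/\tilde b_0$. When $\beta_0\neq0$, Theorem 3.1(ii) and the delta method give these ratios a normal limit at rate $(nh)^{1/2}$.

## Appendix

The two lemmas below assume (C1)–(C3), $h\to0$ and $nh^2\to\infty$. We take $h\le1$ and write $a=|d|/h$. Order symbols involving $b$ are uniform over $\mathcal B$.

All expectations are computed by one substitution. Let $k$ be bounded and vanish outside $[-1,1]$, and let $\varphi$ be continuous with $|\varphi|f\le C|z|^{-p}$. Then

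$$h^{-1}E\{\varphi(Z)k(U_b)\}=\frac1{|b_p|}\iint(\varphi f)\Big(x,\frac{hu-b_{-p}^\top x}{b_p}\Big)k(u)\,du\,dx=I_b(\varphi)\int k+o(1).\tag{A1}$$

Indeed, $\int|x|^{-p}dx<\infty$, so by dominated convergence the middle expression is continuous in $(b,h)$ on the compact set $\mathcal B\times[0,1]$. In particular, $I_b(\varphi)$ is continuous in $b$. By (2) and (C2), the functions $f$, $|m(\theta^\top z)|f$, $|q(\theta^\top z)|f$ and $\sigma^2f$ are all at most $C|z|^{-p-5}$. This justifies each use of (A1) below.

Every entry of $M_n(b)$ and $S_n(b)$ is an average of the type in the first lemma.

**Lemma A.1:** *Let $k(u)=u^lK(u)$ with $l\in\{0,1,2\}$, and let $\xi$ be a fixed function of $(Y,Z,A)$ with $|\xi|\le C(1+|Y|)|Z|^2$. Then $\nu(b)=h^{-1}(P_n-E)\{\xi k(U_b)\}$ satisfies*

$$\nu(b)=o_p(1),\qquad |\operatorname{sign}(\rho)\nu(b)-\nu(\theta)|\le O_p\{(nh)^{-1/2}\}\,(a^{1/4}+a^{3/4}).$$

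**Proof:** By (C1), $k(u)=\frac12\int_{-1}^1\operatorname{sign}(u-t)\,dk(t)$. By (3), $\rho h(U_b-t)=T-ht+(X^\top,t)\,d$. Hence

$$\operatorname{sign}(\rho)\,k(U_b)=\frac12\int_{-1}^1\operatorname{sign}\{T-ht+(X^\top,t)\,d\}\,dk(t).\tag{A2}$$

The integrand has the form $\operatorname{sign}(c^\top Z)$. By (C2), $E(\xi^2\mid Z=z)f(z)\le C|z|^{-p-1}$, so $E\xi^2<\infty$. Applying (4) for each $t$ and integrating against $|dk|$ gives $E\sup_{\mathcal B}|\nu|\le C(nh^2)^{-1/2}$. This proves the first claim.

If $|d|\le r$, the integrand in (A2) equals its value at $d=0$ outside the slab $H_t=\{|T-ht|\le2r|X|\}$. Integrating first in $z_p$,

$$E(\xi^2\mathbf 1_{H_t})\le Cr\int|x|^{-p}dx\le Cr.$$

Applying (4) to $\xi\mathbf 1_{H_t}$ with $r=2^jh$, and integrating against $|dk|$ again, gives

$$E\sup_{a\le2^j}|\operatorname{sign}(\rho)\nu(b)-\nu(\theta)|\le C\,2^{j/2}(nh)^{-1/2},\qquad j\in\mathbb Z.$$

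On the shell $2^{j-1}<a\le2^j$, division by $a^{1/4}+a^{3/4}$ turns this bound into $C2^{-|j|/4}(nh)^{-1/2}$. Summing over $j$ proves the second claim for $a>0$. If $a=0$, then $b=\theta$ and the claim is trivial. □

**Lemma A.2:** *Write $s_n(b)=ES_n(b)$ and $N_n(b)=S_n(b)-s_n(b)$, and let $\mu=(B_Kq(0),0,\dots,0)^\top\in\mathbb R^p$.*

*(a) $M_n(b)=M(b)+o_p(1)$, where $M(b)=\operatorname{diag}\{I_b(xx^\top),\,B_KI_b(1)\}$ is continuous and positive definite on $\mathcal B$.*

*(b) $s_n(b)=h^2\{\Gamma(b)+o(1)+O(a+a^2)\}$, where $\Gamma$ is continuous and $\Gamma(\theta)=M(\theta)(\mu^\top,0)^\top$.*

*(c) $\zeta_n=(nh)^{1/2}M(\theta)^{-1}N_n(\theta)$ converges in distribution to $N_{p+1}\{0,\operatorname{diag}(\Sigma,\tau^2)\}$.*

**Proof:** (a) The convergence follows from (2), (A1), Lemma A.1 and the symmetry of $K$. By (C3), $f$ is positive on a non-empty relatively open part of the hyperplane $b^\top z=0$. Therefore $I_b\{(c^\top x)^2\}>0$ for $c\neq0$.

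(b) By (2),

$$h^{-2}s_n(b)=h^{-1}E\{q(T)(T/h)^2V_bK(U_b)\}.$$

When $|U_b|\le1$, we have $|V_b|\le2|X|$ and $|T/h-U_b|=|d^\top V_b|/h\le2a|X|$. Replacing $(T/h)^2$ by $U_b^2$ thus changes the right side by at most

$$8(a+a^2)\,h^{-1}E\{|q(T)||X|^3K(U_b)\}=O(a+a^2).$$

After the replacement, (A1) gives a limit $\Gamma(b)$ with first block $B_KI_b\{q(\theta^\top z)x\}$ and last coordinate 0. At $b=\theta$ the first block is $B_Kq(0)I_\theta(x)$. This equals $Q\mu$, because $I_\theta(x)$ is the first column of $Q$.

(c) The vector $(nh)^{1/2}N_n(\theta)$ is a sum of $n$ independent centred copies of $(nh)^{-1/2}\varepsilon V_\theta K(U_\theta)$. When $|T|\le h$, we have $|\varepsilon^2-W^2|\le Ch(1+|Y|)$. By (C2), part (b) and (A1), the covariance matrix of the sum is

$$h^{-1}E\{\sigma^2(Z)V_\theta V_\theta^\top K^2(U_\theta)\}+O(h)\ \to\ \operatorname{diag}\Big\{D,\ I_\theta(\sigma^2)\int u^2K^2(u)\,du\Big\}.$$

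By (C2), $E|\varepsilon V_\theta K(U_\theta)|^3=O(h)$, so the third absolute moments sum to $O\{(nh)^{-1/2}\}$. Lyapunov's central limit theorem gives the result. □

**Proof of Theorem 3.1:** By Lemma A.2(a), with probability tending to 1 the matrices $M_n(b)$, $b\in\mathcal B$, have uniformly bounded inverses. Bounding $s_n(b)$ by Lemma A.2(b), and $N_n(b)$ by Lemmas A.1 and A.2(c), we obtain

$$h^{-1}|M_n(b)^{-1}S_n(b)|\le O_p(1)\big\{h(1+a)^2+(nh^3)^{-1/2}(1+a^{3/4})\big\}.\tag{A3}$$

By (6), the left side equals $a$ at any solution.

*Step 1: existence.* By (3), $b$ is a continuous function of $d$ on the ball $|d|\le\eta h$, with values in $\mathcal B$, for a small fixed $\eta>0$. On this ball the right side of (A3) is $o_p(1)$. So, with probability tending to 1, the continuous map $d\mapsto M_n(b)^{-1}S_n(b)$ sends the ball into itself. By Brouwer's theorem it has a fixed point, which solves (6).

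*Step 2: consistency.* Multiplying (5) by $-\theta^\top$ gives

$$h^{-1}P_n\{WTK(U_b)\}-P_n\{wTU_bK(U_b)\}=0.$$

By (A1) and Lemma A.1, the left side converges in probability, uniformly on $\mathcal B$, to the continuous function

$$J(b)=I_b\{\theta^\top z\;m(\theta^\top z)\}.$$

Hence $J(\tilde b)=o_p(1)$. Now $t\,m(t)>0$ for $t\ne0$, and $\theta^\top z=-\delta^\top x$ on the hyperplane $b^\top z=0$. So $J(b)>0$ unless $\delta=0$, and compactness gives $\tilde\delta=o_p(1)$.

Put $\tilde a=|\tilde d|/h$. Since $\rho$ is bounded on $\mathcal B$, we have $h(1+\tilde a)=h+|\tilde d|=o_p(1)$. Then (A3) reads $\tilde a\le o_p(1)(1+\tilde a)$, so $\tilde a=o_p(1)$. In particular $\tilde\rho\to1$ in probability, and (i) follows from (3).

*Step 3: limit distributions.* Since $\tilde a=o_p(1)$ and $\tilde b\to\theta$, the lemmas give

$$M_n(\tilde b)=M(\theta)+o_p(1),\quad s_n(\tilde b)=h^2\Gamma(\theta)+o_p(h^2),\quad N_n(\tilde b)=N_n(\theta)+o_p\{(nh)^{-1/2}\}.$$

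Substituting in (6),

$$\begin{pmatrix}\tilde\delta\\h(1-\tilde\rho)\end{pmatrix}=h^2\begin{pmatrix}\mu\\0\end{pmatrix}+(nh)^{-1/2}\zeta_n+o_p\{h^2+(nh)^{-1/2}\}.\tag{A4}$$

If $nh^5\to0$, then $(nh)^{1/2}\tilde\delta\to N_p(0,\Sigma)$ and $(nh^3)^{1/2}(1-\tilde\rho)\to N(0,\tau^2)$. By (3),

$$\tilde\rho\,(\tilde b-\theta)=(1-\tilde\rho)\theta+(\tilde\delta^\top,0)^\top,$$

and $(nh^3)^{1/2}\tilde\delta=O_p(h)$. This proves (ii).

Under the assumptions of (iii), $\mu\neq0$. Also $\Sigma$ is positive definite, because $\sigma^2f$ is positive on a relatively open part of the hyperplane $\theta^\top z=0$. Consider any subsequence along which $nh^5\to c\in[0,\infty]$, and note that

$$n^{2/5}h^2=(nh^5)^{2/5},\qquad n^{2/5}(nh)^{-1/2}=(nh^5)^{-1/10}.$$

If $0<c<\infty$, (A4) gives $n^{2/5}\tilde\delta\to N_p(c^{2/5}\mu,\,c^{-1/5}\Sigma)$. If $c=0$ or $c=\infty$, it gives $n^{2/5}|\tilde\delta|\to\infty$ in probability. This proves (iii). □

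**Proof of Theorem 3.2:** Here $\theta=(1,1)^\top$, $w=1$, $\varepsilon=e$ and $\tau>0$. Conditions (C1)–(C3) hold when $\mathcal B$ is a small closed ball about $\theta$, and a consistent sequence lies in $\mathcal B$ with probability tending to 1. Part (a) therefore follows from the second limit in Theorem 3.1(ii).

For (b), we show that consistency would force two random equations in one unknown to be nearly satisfied together. We then exclude this by a covering argument in the manner of Bulinskaya (1961).

Suppose that $\tilde b$ is a consistent sequence of solutions. The bound (A3) requires only $nh^2\to\infty$, and $h(1+\tilde a)=o_p(1)$ by consistency. Since $nh^3=1$,

$$\tilde a\le o_p(1)(1+\tilde a)+O_p(1)(1+\tilde a^{3/4}).$$

Hence $\tilde a=O_p(1)$. Thus $\tilde v=\tilde\delta/h$ is $O_p(1)$, while $\tilde\rho\to1$ in probability.

With $v=\delta/h$, (3) gives $U_b=(U_\theta+v)/\rho$, and (6) becomes

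$$F_n(v,\rho):=\sum_{i=1}^n\{h^2(U_{b,i}-U_{\theta,i})-he_i\}\begin{pmatrix}1\\U_{b,i}\end{pmatrix}K(U_{b,i})=0 .$$

Fix $R>0$ and consider the rectangle $|v|\le R$, $|\rho-1|\le1/2$. There the $i$th summand vanishes unless $|U_{\theta,i}|\le R+2$, an event of probability $O(h)$. Since $e_i$ is centred and independent of $T_i$, the summand and its partial derivatives of order at most three have means $O(h^3)$ and second moments $O(h^3)$, uniformly on the rectangle. As $nh^3=1$, the function $F_n$ and these derivatives of it have uniformly bounded second moments. By the Sobolev embedding $H^3\subset C^1$ on a planar rectangle, the Lipschitz constant $L_n$ of $F_n$ there is $O_p(1)$.

Let $\phi$ be the standard normal density. For fixed $v$, the summands of $F_n(v,1)$ have third absolute moments $O(h^4)$, so Lyapunov's theorem gives

$$F_n(v,1)\to N_2\Big(\phi(0)(v,0)^\top,\ \phi(0)\operatorname{diag}\Big\{V_K,\int u^2K^2(u)\,du\Big\}\Big).$$

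The limiting density is bounded by a constant that does not depend on $v$.

Let $L>0$ and $0<\eta<1/2$. Suppose that $F_n(\tilde v,\tilde\rho)=0$, $|\tilde v|\le R$, $|\tilde\rho-1|\le\eta$ and $L_n\le L$. Then $|F_n(j\eta,1)|\le2L\eta$ for some integer $j$ with $|j|\le R/\eta$. For each $j$, this last event has limiting probability at most $CL^2\eta^2$. Consequently,

$$1\le\limsup_nP(|\tilde v|>R)+\limsup_nP(L_n>L)+C(2R/\eta+1)L^2\eta^2 .$$

Choosing $R$ large, then $L$ large, and then $\eta$ small makes the right side less than 1. This contradiction proves (b). □
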